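# INTEGRAL DECOMPOSITION OF MIXED INTEGER POLYTOPES WITH LONG EDGES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P$ and $Q$ be polytopes in $\mathbb{R}^d\times\mathbb{R}^n$ such that the normal fan of $P$ refines that of $Q$ and the vertices of $Q$ lie in $\mathbb{Z}^d\times\mathbb{R}^n$. Suppose that every edge of $Q$ along which the integer coordinates vary, and every edge of $P$ parallel to such an edge, has lattice length at least $d$. We prove that each point of $P+Q$ is the sum of a point of $P$ and a mixed integer point of $Q$. The bound $d$ is best possible and does not depend on $n$. In particular, a $d$-dimensional lattice polytope whose edges have lattice length at least $d$ has the integer decomposition property; the previous bound was $2d(d+1)$. Further consequences concern the feasible sets and value functions of mixed integer programs with varying right hand sides.

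*Key words and phrases.* mixed integer programming, Minkowski sums, integer decomposition property, long edges, zonotopes.

## 1. Introduction

When does a Minkowski decomposition of a polytope induce a decomposition of its mixed integer points? To be precise, fix $d\ge1$ and $n\ge0$, and put $M=\mathbb{Z}^d\times\mathbb{R}^n$. We ask for which polytopes $P,Q\subset\mathbb{R}^{d+n}$ one has

$$(P+Q)\cap M=(P\cap M)+(Q\cap M). \tag{1.1}$$

Henk, Köppe and Weismantel [HKW03] showed that the polytopes given by a fixed integral matrix and integral right hand sides are Minkowski sums of finitely many generators. From this they derived a finite representation of mixed integer test sets. Their theorem decomposes linear relaxations. Identity (1.1) is what one needs to decompose the feasible sets themselves.

For $n=0$ the question is due to Oda [Oda08]. In the plane, (1.1) holds for lattice polygons whenever the normal fan of $P$ refines that of $Q$ [HNPS08]. From dimension three on it can fail even for $P=Q$, so one looks for conditions on the size of the polytopes.

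A lattice polytope $P\subset\mathbb{R}^d$ has the *integer decomposition property* if, for every $k\ge 1$, each lattice point of $kP$ is a sum of $k$ lattice points of $P$. Dilating a lattice polytope by an integer factor of at least $d-1$ always produces this property, and the factor is optimal; see [EW91]. For a pair of lattice polytopes with refining fans, (1.1) holds after a dilation that depends on the pair [Arz23].

It is harder to treat polytopes that have long edges but are not dilates. Gubeladze [Gub12] proved that edges of lattice length at least $4d(d+1)$ guarantee the integer decomposition property. Haase and Hofmann [HH17] lowered this to $2d(d+1)$, the best bound we know of in the literature. They also proved (1.1) for lattice polytopes with refining fans when each edge of $P$ is at least $d$ times as long as the corresponding edge of $Q$.

We show that length $d$ suffices, for pairs of polytopes and in the presence of any number of continuous variables. Let $\pi:\mathbb{R}^{d+n}\to\mathbb{R}^d$ be the projection onto the integer coordinates.

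**Definition 1.1.**

(a) A polytope is *mixed integral* if its vertices lie in $M$.

(b) A segment $[v,w]$ is *vertical* if $\pi(v)=\pi(w)$. It has *length* $t>0$ if $\pi(w-v)=ta$ for a primitive vector $a\in\mathbb{Z}^d$. Any hypothesis on the length of a segment includes the existence of such an $a$.

(c) As in [HKW03], $Q$ is a *summand* of $P$ if $P=\rho Q+P'$ for some $\rho>0$ and some polytope $P'$. Equivalently, the normal fan of $P$ refines that of $Q$.

**Theorem 1.1.** *Let $Q$ be a mixed integral summand of a polytope $P\subset\mathbb{R}^{d+n}$. Assume that every non-vertical edge of $Q$, and every edge of $P$ parallel to such an edge, has length at least $d$. Then*

$$P+Q=P+(Q\cap M). \tag{1.2}$$

*In particular, (1.1) holds.*

The vertices of $P$ need not be integral or even rational, and the ratios of corresponding edge lengths are unrestricted. For every $d$ and $n$, the bound $d$ is optimal for (1.2); see Example 3.1. We give three applications.

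**Application 1** is the case of a single polytope.

**Theorem 1.2.** *Let $P\subset\mathbb{R}^{d+n}$ be a mixed integral polytope whose non-vertical edges have length at least $d$. Then for every integer $k\ge1$, each point of $kP\cap M$ is a sum of $k$ points of $P\cap M$. In particular, every lattice polytope in $\mathbb{R}^d$ whose edges have length at least $d$ has the integer decomposition property.*

For $n\ge1$ and $d\ge2$, length $d-1$ is not enough. For $n=0$ and $d\ge3$, length $d-2$ is not enough (Example 3.2). Thus the exact threshold for lattice polytopes is $d-1$ or $d$; we do not decide which.

Theorem 1.1 also has a toric reading. On a projective toric variety of dimension $d$, with arbitrary singularities, the map $H^0(L)\otimes H^0(L')\to H^0(L\otimes L')$ is onto whenever the line bundles $L$ and $L'$ both have degree at least $d$ on every invariant curve.

**Application 2** carries the decomposition of [HKW03] over to feasible sets. Let $W\in\mathbb{Z}^{m\times(d+n)}$ be a matrix whose rows positively span $\mathbb{R}^{d+n}$, and put

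$$P_b=\{w\in\mathbb{R}^{d+n}:Ww\le b\},\qquad S_b=P_b\cap M.$$

By [HKW03, Theorem 3.3] there is a finite set $\mathcal{H}\subset\mathbb{Z}^m$ of right hand sides of nonempty polytopes such that every $b\in\mathbb{Z}^m$ with $P_b\ne\emptyset$ has a representation

$$b=\sum_{i=1}^r\lambda_ih^i,\qquad P_b=\sum_{i=1}^r\lambda_iP_{h^i}, \tag{1.3}$$

with $h^i\in\mathcal{H}$, $\lambda_i\in\mathbb{Z}_+$ and $r\le 2m$. Write $k*S$ for the sum of $k$ copies of a set $S$, with $0*S=\{0\}$.

**Theorem 1.3.** *Let $\delta$ be a positive integer such that $\delta P_h$ is mixed integral for all $h\in\mathcal{H}$. Given (1.3), one can write $\lambda_i=\rho_i+k_id\delta$ with integers $k_i\ge0$ and $0\le\rho_i<2d\delta$ such that*

$$S_b=S_{\rho_1h^1+\dots+\rho_rh^r}+\sum_{i=1}^r k_i*S_{d\delta h^i}.$$

Finite generation as such is well known in the pure integer case [AHLM99]. The point of Theorem 1.3 is that the multipliers needed to pass from relaxations to feasible sets depend only on $d$ and on the denominators of the integer coordinates of the vertices.

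**Application 3** concerns value functions. Let $C\in\mathbb{R}^{m\times(d+n)}$, let $f_1,\dots,f_{d+n}:\mathbb{R}\to\mathbb{R}\cup\{+\infty\}$ be convex, and put

$$\operatorname{val}(b)=\inf\Big\{\sum_jf_j(w_j):Cw=b,\ w\in M\Big\}.$$

A solution of $Cw=u$ is *basic* if the columns of $C$ in its support are linearly independent.

**Theorem 1.4.** *Suppose that all basic solutions of $Cw=u$ lie in $M$. Then*

$$2\operatorname{val}(b)\le\operatorname{val}(b-ku)+\operatorname{val}(b+ku)$$

*for every $b\in\mathbb{R}^m$ and every integer $k\ge d$ such that $\operatorname{val}(b\pm ku)<+\infty$.*

For pure integer programs, periodic convexity was established by Eisenbrand and Rothvoss [ER26] for linear objectives and by Ligthart [Lig26] for separable convex ones. Theorem 1.4 gives the midpoint inequality for mixed integer programs, with a factor $k$ that ignores the continuous variables.

The proof of Theorem 1.1 has two parts. Section 2 gives a criterion for the lattice translates of a zonotope to cover space. Section 3 uses a minimax argument to find, for every $z\in P+Q$, a zonotope in $Q\cap(z-P)$ whose projection satisfies this criterion in a suitable affine lattice subspace. The theorems above are deduced in Section 4. The covering criterion is proved by complex analysis, and the proof yields no algorithm.

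## 2. Lattice coverings by zonotopes

Every translate of a parallelepiped spanned by $d$ linearly independent integral vectors contains a point of $\mathbb{Z}^d$. The same turns out to be true of convex combinations, in the Minkowski sense, of such parallelepipeds. We state this in the form in which it will be used.

**Theorem 2.1.** *Let $a^1,\dots,a^r\in\mathbb{Z}^d$ and $\nu_1,\dots,\nu_r\ge0$. Assume that*

$$\sum_{j:\,a^j\notin U}\nu_j\ \ge\ d-\dim U \tag{2.1}$$

*for every linear subspace $U\subseteq\mathbb{R}^d$. Then every translate of the zonotope $\sum_j[0,\nu_j]\,a^j$ contains a point of $\mathbb{Z}^d$.*

A homogeneous relative of this statement is the lemma of Paat, Weismantel and Weltge [PWW20], which finds a nontrivial integral combination in an untranslated zonotope of total weight at least $d$. It rests on Olson's zero-sum theorem.

We use instead the construction of holomorphic functions from weights with an isolated singularity, which goes back to Hörmander and Bombieri [Bom70]; see also [Dem92]. Singularities of this kind were applied to projective normality of abelian varieties in [LPP11]. Ambro and Ito [AI20] relate local positivity on toric varieties to lattice width.

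We need two classical results. The first is due to Edmonds [Edm70].

**Theorem 2.2** (Edmonds). *Let $\mathcal{I}\subset\mathbb{R}^r$ be the convex hull of the incidence vectors of the linearly independent subfamilies of $a^1,\dots,a^r$. For $\nu\in\mathbb{R}^r_+$,*

$$\max\Big\{\sum_j\mu_j:\mu\in\mathcal{I},\ \mu\le\nu\Big\}=\min_{J\subseteq\{1,\dots,r\}}\Big(\operatorname{rank}\{a^j:j\in J\}+\sum_{j\notin J}\nu_j\Big).$$

The second is a special case of Hörmander's $L^2$ estimate [Hör94, Theorem 4.2.6]. Integrals are taken with respect to Lebesgue measure, and $\|\cdot\|$ is the Euclidean norm.

**Theorem 2.3** (Hörmander). *Let $\Omega\subseteq\mathbb{C}^d$ be open and pseudoconvex, let $\varphi$ be plurisubharmonic on $\Omega$, and let $\varepsilon>0$. Let $\eta$ be a smooth $\bar\partial$-closed $(0,1)$-form with compact support in $\Omega$ and $\int_\Omega|\eta|^2e^{-\varphi}<\infty$. Then there is a function $u\in L^2_{\rm loc}(\Omega)$ with $\bar\partial u=\eta$ and*

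$$\int_\Omega|u(X)|^2\,e^{-\varphi(X)}\,(1+\|X\|^2)^{-\varepsilon}<\infty. \tag{2.2}$$

*Proof of Theorem 2.1.* By (2.1), the minimum in Theorem 2.2 is at least $d$. Hence some $\mu\in\mathcal{I}$ with $\mu\le\nu$ has coordinate sum $d$, and such a $\mu$ is a convex combination of incidence vectors of bases. It therefore suffices to treat

$$Z=\sum_k\theta_k\sum_{a\in B_k}[0,1]\,a,$$

where the finitely many $B_k\subset\mathbb{Z}^d$ are bases of $\mathbb{R}^d$, $\theta_k>0$ and $\sum_k\theta_k=1$. The support function of $Z$ is

$$h(\xi)=\sum_k\theta_k\sum_{a\in B_k}\max\{0,a^\intercal\xi\}\ \ge 0.$$

Fix $t\in\mathbb{R}^d$ and $0<\varepsilon<1$. We show that some lattice point has distance at most $(d+1)\varepsilon$ from $t+Z$. Since $t+Z$ is compact and $\varepsilon$ is arbitrary, this proves the theorem.

The set $\Omega=(\mathbb{C}\setminus\{0\})^d$ is a product of plane domains and hence pseudoconvex. Write $\mathbf{1}=(1,\dots,1)$ and $X^a=X_1^{a_1}\cdots X_d^{a_d}$. For $X\in\Omega$ let $\xi=(\log|X_1|,\dots,\log|X_d|)$, and define

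$$\varphi(X)=2(t+\mathbf{1})^\intercal\xi+(1-\varepsilon)\sum_k\theta_k\sum_{a\in B_k}\log|1-X^a|^2+\varepsilon d\,\log\|X-\mathbf{1}\|^2 .$$

The first term is pluriharmonic and the others are plurisubharmonic, so $\varphi$ is plurisubharmonic. It has three further properties.

(i) *The function $e^{-\varphi}$ is locally integrable on $\Omega\setminus\{\mathbf{1}\}$.* The first and last terms of $\varphi$ are continuous there. By the inequality of arithmetic and geometric means, the middle term contributes a factor of at most

$$\sum_k\theta_k\prod_{a\in B_k}|1-X^a|^{-2(1-\varepsilon)}.$$

Since $B_k$ is a basis, the monomials $X^a$, $a\in B_k$, form local holomorphic coordinates at every point of $\Omega$. The claim follows because $|1-\zeta|^{-2(1-\varepsilon)}$ is locally integrable in $\zeta\in\mathbb{C}$.

(ii) *The function $e^{-\varphi}$ is not integrable on any neighborhood of $\mathbf{1}$.* Near this point we have $|1-X^a|=O(\|X-\mathbf{1}\|)$. Each $B_k$ has $d$ elements, so for some $c>0$,

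$$e^{-\varphi(X)}\ge c\,\|X-\mathbf{1}\|^{-2(1-\varepsilon)d-2\varepsilon d}=c\,\|X-\mathbf{1}\|^{-2d}.$$

This is not integrable in real dimension $2d$.

(iii) *On $\Omega$ we have $\varphi(X)+\varepsilon\log(1+\|X\|^2)\le\psi(\xi)+O(1)$, where*

$$\psi(\xi)=2(t+\mathbf{1})^\intercal\xi+2h(\xi)+2(d+1)\varepsilon\|\xi\|.$$

Indeed, $\log|1-X^a|\le\log2+\max\{0,a^\intercal\xi\}$. Moreover, both $\log\|X-\mathbf{1}\|^2$ and $\log(1+\|X\|^2)$ are at most $2\|\xi\|+O(1)$.

Choose a smooth function $\chi$ with compact support in $\Omega$ that equals $1$ near $\mathbf{1}$. The form $\eta=\bar\partial\chi$ has compact support in $\Omega\setminus\{\mathbf{1}\}$. By (i), Theorem 2.3 applies and gives a solution $u$.

The function $F=\chi-u$ satisfies $\bar\partial F=0$, so it is holomorphic after a change on a null set. It is not identically zero, since otherwise $u=1$ near $\mathbf{1}$, and (2.2) would contradict (ii). By (2.2), (iii) and the compactness of the support of $\chi$,

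$$\int_\Omega|F(X)|^2e^{-\psi(\xi)}<\infty.$$

Expand $F$ in its Laurent series $\sum_{x\in\mathbb{Z}^d}c_xX^x$. In the coordinates $X_i=e^{\xi_i+\mathrm{i}\vartheta_i}$, Lebesgue measure is $e^{2\cdot\mathbf{1}^\intercal\xi}\,d\xi\,d\vartheta$. Parseval's identity in $\vartheta$ turns the last integral into

$$(2\pi)^d\sum_{x\in\mathbb{Z}^d}|c_x|^2\int_{\mathbb{R}^d}\exp\Big(2\big[(x-t)^\intercal\xi-h(\xi)-(d+1)\varepsilon\|\xi\|\big]\Big)\,d\xi .$$

Take $x$ with $c_x\ne0$. The expression in square brackets is continuous and positively homogeneous in $\xi$. If it were positive somewhere, it would be positive on an open cone, and the integral would diverge. Hence

$$(x-t)^\intercal\xi\le h(\xi)+(d+1)\varepsilon\|\xi\|\qquad\text{for all }\xi\in\mathbb{R}^d.$$

This says that $x$ has distance at most $(d+1)\varepsilon$ from $t+Z$. $\square$

**Remark 2.1.** Suppose that $r\ge d$ and that any $d$ of the vectors $a^1,\dots,a^r\in\mathbb{Z}^d$ are linearly independent. Then the weights $\nu_j=d/r$ satisfy (2.1), so the zonotope generated by these vectors has covering radius at most $d/r$. Such covering radii arise in Schoenberg's billiard problems and were estimated by means of the flatness theorem in [HM17].

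## 3. Integral decomposition of polytopes with long edges

We prove a version of Theorem 1.1 that assumes no integrality at all. As in Gubeladze's notion of convex normality [Gub12], the lattice is attached to a vertex.

**Theorem 3.1.** *Let $Q$ be a summand of a polytope $P\subset\mathbb{R}^{d+n}$. Assume that every non-vertical edge of $Q$, and every edge of $P$ parallel to such an edge, has length at least $d$. Then for every $z\in P+Q$ there are a vertex $v$ of $Q$ and a point $q\in Q\cap(v+M)$ with $z-q\in P$.*

We first set up the notation for the proof. The polytope $R=P+Q$ has the same normal fan as $P$. Each vertex $s$ of $R$ is uniquely the sum of a vertex $p(s)$ of $P$ and a vertex $q(s)$ of $Q$. We put $x(s)=\pi(q(s))$.

Let $[s,s']$ be an edge of $R$. Then $[p(s),p(s')]$ is an edge of $P$, and $[q(s),q(s')]$ is an edge or a vertex of $Q$. Both $p(s')-p(s)$ and $q(s')-q(s)$ are nonnegative multiples of $s'-s$. Call the edge *active* if $x(s)\ne x(s')$. In that case both of its summands have length at least $d$, so the edge itself has length at least $2d$.

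A *step* is a pair $\beta=(s,g)$ consisting of a vertex $s$ of $R$ and a vector $g$ of one of two kinds:

- $g=0$;
- $g$ points from $s$ along an active edge and is scaled so that $\pi(g)$ is a primitive integral vector.

There are finitely many steps. For $\beta=(s,g)$ we write

$$s_\beta=s,\qquad g_\beta=g,\qquad a_\beta=\pi(g)\in\mathbb{Z}^d,\qquad z_\beta=s+d\,g .$$

If $g\neq 0$, then $z_\beta$ lies in the relative interior of the active edge.

For $z\in R$ let $K(z)=Q\cap(z-P)$. For a step $(s,g)$ and $0\le\tau\le d$ we have $q(s)+\tau g\in Q$ and $p(s)+(d-\tau)g\in P$. Therefore

$$K(z_\beta)\supseteq q(s_\beta)+[0,d]\,g_\beta .$$

Let $\mathcal{A}(z)$ be the polytope of all probability vectors $\alpha$ on the set of steps with $\sum_\beta\alpha_\beta z_\beta=z$. It is nonempty, because every vertex of $R$ is among the $z_\beta$. By the convexity of $P$ and $Q$,

$$K(z)\supseteq\sum_\beta\alpha_\beta\,q(s_\beta)+\sum_\beta[0,d\alpha_\beta]\,g_\beta\qquad\text{for all }\alpha\in\mathcal{A}(z). \tag{3.1}$$

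The next lemma selects $\alpha$ so that Theorem 2.1 applies to a part of this zonotope.

**Lemma 3.1.** *For every $z\in R$ there are $\alpha\in\mathcal{A}(z)$, a subspace $U\subseteq\mathbb{R}^d$ spanned by some of the $a_\beta$, and a vertex $o$ of $R$ such that*

(a) *$\displaystyle\sum_{\beta:\,a_\beta\in U\setminus V}d\alpha_\beta\ge\dim U-\dim V$ for every subspace $V\subseteq U$;*

(b) *$x(s_\beta)\in x(o)+U$ whenever $\alpha_\beta>0$.*

*Proof.* For $\alpha\in\mathcal{A}(z)$ and a subspace $V\subseteq\mathbb{R}^d$ put

$$f(\alpha,V)=\dim V+d\sum_{\beta:\,a_\beta\notin V}\alpha_\beta .$$

Let $\mathcal{V}$ be the finite family of subspaces spanned by subsets of the $a_\beta$. If $V\notin\mathcal{V}$, then replacing $V$ by the span of the $a_\beta$ it contains strictly decreases $f$. So all minimizers of $f(\alpha,\cdot)$ belong to $\mathcal{V}$.

The function $f$ is affine in $\alpha$. By the minimax theorem there are $\alpha\in\mathcal{A}(z)$, a probability vector $\sigma$ on $\mathcal{V}$ and a number $\kappa$ such that

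$$f(\alpha,V)\ge\kappa\ \text{ for all }V,\qquad\sum_{V\in\mathcal{V}}\sigma_Vf(\alpha',V)\le\kappa\ \text{ for all }\alpha'\in\mathcal{A}(z). \tag{3.2}$$

Taking $\alpha'=\alpha$ shows that every $V$ with $\sigma_V>0$ minimizes $f(\alpha,\cdot)$, with value $\kappa$.

Comparing the contributions of the dimension and of each $\beta$ gives

$$f(\alpha,V+V')+f(\alpha,V\cap V')\le f(\alpha,V)+f(\alpha,V').$$

Hence the sum of two minimizers is a minimizer, and there is a minimizer $U$ that contains all others. For $V\subseteq U$, the inequality $f(\alpha,V)\ge f(\alpha,U)$ is exactly (a).

If $U=\mathbb{R}^d$, then (b) holds for any vertex $o$. So assume $U\ne\mathbb{R}^d$. Then $\mathbb{R}^d$ is not a minimizer, and therefore $\kappa<f(\alpha,\mathbb{R}^d)=d$. Define

$$\omega_\beta=\sum_{V\in\mathcal V:\,a_\beta\notin V}\sigma_V\in[0,1].$$

Since $U$ contains every $V$ with $\sigma_V>0$,

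$$\omega_\beta<1\quad\Longrightarrow\quad a_\beta\in U. \tag{3.3}$$

The sum in (3.2) equals $\sum_V\sigma_V\dim V+d\sum_\beta\alpha'_\beta\omega_\beta$. Thus $\alpha$ maximizes $\sum_\beta\alpha'_\beta\omega_\beta$ over $\alpha'\in\mathcal{A}(z)$, and the maximum is at most $\kappa/d<1$. Linear programming duality yields an affine function $\ell$ on $\mathbb{R}^{d+n}$ with

$$\ell(z_\beta)\ge\omega_\beta\ \text{ for all }\beta,\qquad\ell(z_\beta)=\omega_\beta\ \text{ if }\alpha_\beta>0,\qquad\ell(z)<1. \tag{3.4}$$

Let $o$ be a vertex of $R$ that minimizes $\ell$. Then $\ell(o)<1$. We claim that

$$x(s)\in x(o)+U\qquad\text{for every vertex }s\text{ of }R\text{ with }\ell(s)\le1. \tag{3.5}$$

To see this, join $s$ to $o$ by an edge path along which $\ell$ decreases strictly until it reaches its minimum and is constant afterwards. Then $\ell<1$ on the relative interior of every edge of the path.

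Along an edge that is not active, $x(\cdot)$ does not change. An active edge contains the point $z_\beta$ of one of its steps in its relative interior. For that step $\omega_\beta\le\ell(z_\beta)<1$, so $a_\beta\in U$ by (3.3). Along this edge $x(\cdot)$ changes by a multiple of $a_\beta$. This proves (3.5).

It remains to arrange that $\ell(s_\beta)\le1$ whenever $\alpha_\beta>0$. Suppose that $\beta=(s,g)$ has $\alpha_\beta>0$ and $\ell(s)>1$. Since $\ell(z_\beta)=\omega_\beta\le1$, we have $g\ne0$, and $\ell$ decreases strictly in direction $g$.

Let $s'=s+Lg$, with $L\ge2d$, be the other end of the edge, and let $\beta'=(s',-g)$. Then $a_{\beta'}=-a_\beta$, so $\omega_{\beta'}=\omega_\beta$. By (3.4),

$$\ell\big(s+(L-d)g\big)=\ell(z_{\beta'})\ge\omega_\beta=\ell(s+dg).$$

This forces $L=2d$, and hence $z_{\beta'}=z_\beta$. Also $\ell(s')<1$.

We may therefore move the weight $\alpha_\beta$ from $\beta$ to $\beta'$. This keeps $\alpha$ in $\mathcal{A}(z)$ and does not change the sums in (a). Once this has been done for all such steps, (b) follows from (3.5). $\square$

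*Proof of Theorem 3.1.* Take $\alpha$, $U$ and $o$ from Lemma 3.1, and put $v=q(o)$. By (3.1),

$$\pi(K(z))-\pi(v)\ \supseteq\ t+\sum_{\beta:\,a_\beta\in U}[0,d\alpha_\beta]\,a_\beta,\qquad\text{where } t=\sum_\beta\alpha_\beta\big(x(s_\beta)-x(o)\big).$$

By (b), $t$ lies in $U$. If $U=\{0\}$, the right hand side is the origin.

Otherwise $U\cap\mathbb{Z}^d$ is a lattice of full rank in $U$, and (a) is condition (2.1) in the space $U$ for the weights $d\alpha_\beta$. Theorem 2.1, applied to this lattice, shows that the right hand side contains an integral point.

In both cases $K(z)$ contains a point $q$ with $\pi(q-v)\in\mathbb{Z}^d$, as required. $\square$

We close the section with three examples on the hypotheses. The first shows that the bound in Theorem 1.1 is optimal for (1.2).

**Example 3.1.** Let $\Delta=\operatorname{conv}\{0,e^1,\dots,e^d\}\subset\mathbb{R}^d$, let $Q=c\Delta$ with an integer $c\ge d$, and let $P=t\Delta$ with $0<t<d$. The point

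$$z=\frac{t+1}{d+1}\,\mathbf{1}$$

lies in $P+Q$. If $q\in Q\cap\mathbb{Z}^d$ and $z-q\in P$, then $0\le q\le z$, so $q=0$. But the coordinates of $z$ sum to more than $t$, so $z\notin P$. Hence (1.2) fails. For $n>0$, append zero coordinates.

The second example concerns Theorem 1.2. It is a mixed integer version of a classical simplex; compare [EW91].

**Example 3.2.** Let $d\ge2$ and $n=1$. Let $T$ be the simplex with vertices $(0,0)$, $(e^1,0),\dots,(e^d,0)$ and $(\mathbf{1},1)$. Then

$$kT=\Big\{(x,y):0\le y\le x_i\text{ for all }i,\ \ \sum_ix_i-(d-1)y\le k\Big\}.$$

All edges of $P=(d-1)T$ have length $d-1$. The point $z=(\mathbf{1},1/d)$ lies in $2P\cap M$ but not in $P$.

Suppose that $z$ is a sum of two points of $P\cap M$. One of them has $y>0$ and hence $x\ge\mathbf{1}$. The other then has $x=0$ and hence $y=0$. This gives $z\in P$, a contradiction.

Multiplying the last coordinate by $d$ turns $P$ into a lattice polytope of dimension $d+1$ whose edges have length $d-1$ and which lacks the integer decomposition property.

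The third example shows why the edges of $Q$ must be taken into account when continuous variables are present.

**Example 3.3.** Let $n=2^d$, and let $Q$ be the simplex with vertices $(x,e^x)$, $x\in\{0,1\}^d$, where the $e^x$ are the unit vectors of $\mathbb{R}^n$. All its edges have length $1$, and $Q\cap M$ consists of the vertices only.

Let $P=tQ$ with $0<t<2^d-1$, and let $z$ be the barycenter of $P+Q$. Every continuous coordinate of $z$ is smaller than $1$, so $z\notin P+(Q\cap M)$. Thus if $Q$ has edges of length $1$, identity (1.2) can require the edges of $P$ to be exponentially long.

## 4. Proofs of the Theorems

*Proof of Theorem 1.1.* Every vertex $v$ of $Q$ satisfies $v+M=M$, so Theorem 3.1 gives (1.2). If $z\in(P+Q)\cap M$ is written as $p+q$ with $p\in P$ and $q\in Q\cap M$, then $p\in M$, because $M$ is a group. This gives (1.1). $\square$

*Proof of Theorem 1.2.* For $k\ge2$, Theorem 1.1 applies to $(k-1)P$ and its summand $P$. Hence

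$$kP\cap M=\big((k-1)P\cap M\big)+(P\cap M),$$

and the claim follows by induction on $k$. $\square$

*Proof of Theorem 1.3.* Put $Q_i=d\delta P_{h^i}=P_{d\delta h^i}$. This polytope is the $d$-fold dilate of a mixed integral polytope, so its non-vertical edges have length at least $d$. Theorem 1.1 gives $2Q_i=Q_i+S_{d\delta h^i}$. By induction,

$$(k+1)Q_i=Q_i+k*S_{d\delta h^i}\qquad\text{for all integers }k\ge0 .$$

If $\lambda_i<d\delta$, put $\rho_i=\lambda_i$ and $k_i=0$. Otherwise write $\lambda_i=\rho_i+k_id\delta$ with $d\delta\le\rho_i<2d\delta$, and add $(\rho_i-d\delta)P_{h^i}$ to both sides of the last identity with $k=k_i$. In both cases

$$\lambda_iP_{h^i}=\rho_iP_{h^i}+k_i*S_{d\delta h^i}.$$

Summing over $i$ and using (1.3), we obtain

$$P_b\subseteq P_{\rho_1h^1+\dots+\rho_rh^r}+\sum_ik_i*S_{d\delta h^i}.$$

Intersecting with $M$ gives one of the asserted inclusions. The other holds because the right hand sides add up to $b$. $\square$

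The last proof uses the exchange argument of [Lig26, Lemma 6], with Theorem 1.1 supplying the exchange vector.

*Proof of Theorem 1.4.* Let $w^\pm\in M$ satisfy $Cw^\pm=b\pm ku$ and have finite objective values. Let $\mathcal{O}$ be a closed orthant that contains $v=w^+-w^-$.

The polyhedron $\{w\in\mathcal{O}:Cw=u\}$ is pointed and contains $v/(2k)$. Its vertices are basic solutions, so their convex hull $T$ is mixed integral. We can write $v=v^0+c$ with $v^0\in2kT$, $c\in\mathcal{O}$ and $Cc=0$.

Theorem 1.1 with $P=Q=kT$ gives a point $q\in kT\cap M$ with $v^0-q\in kT$. Thus $Cq=ku$, and both $q$ and $v-q$ lie in $\mathcal{O}$.

The points $w^-+q$ and $w^+-q$ belong to $M$ and solve $Cw=b$. For each $j$, their $j$-th coordinates lie between $w^-_j$ and $w^+_j$ and have sum $w^-_j+w^+_j$. By convexity,

$$f_j(w^-_j+q_j)+f_j(w^+_j-q_j)\le f_j(w^-_j)+f_j(w^+_j).$$

Summing over $j$ and taking the infimum over $w^-$ and $w^+$ proves the theorem. $\square$

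## References

[AHLM99] W. W. Adams, S. Hoşten, P. Loustaunau, and J. L. Miller, *SAGBI and SAGBI-Gröbner bases over principal ideal domains*, J. Symbolic Comput. **27** (1999), 31–47.

[AI20] F. Ambro and A. Ito, *Successive minima of line bundles*, Adv. Math. **365** (2020).

[Arz23] I. Arzhantsev, *Normally located polyhedra*, arXiv:2301.02688.

[Bom70] E. Bombieri, *Algebraic values of meromorphic maps*, Invent. Math. **10** (1970), 267–287.

[Dem92] J.-P. Demailly, *Singular Hermitian metrics on positive line bundles*, in: Complex Algebraic Varieties, Lecture Notes in Math. **1507**, Springer, 1992, 87–104.

[Edm70] J. Edmonds, *Submodular functions, matroids, and certain polyhedra*, in: Combinatorial Structures and their Applications, Gordon and Breach, 1970, 69–87.

[ER26] F. Eisenbrand and T. Rothvoss, *A parameterized linear formulation of the integer hull*, Proc. SODA 2026.

[EW91] G. Ewald and U. Wessels, *On the ampleness of invertible sheaves in complete projective toric varieties*, Results Math. **19** (1991), 275–278.

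[Gub12] J. Gubeladze, *Convex normality of rational polytopes with long edges*, Adv. Math. **230** (2012), 372–389.

[HH17] C. Haase and J. Hofmann, *Convex-normal (pairs of) polytopes*, Canad. Math. Bull. **60** (2017), 510–521; arXiv:1410.6430.

[HKW03] M. Henk, M. Köppe, and R. Weismantel, *Integral decomposition of polyhedra and some applications in mixed integer programming*, Math. Program. **94** (2003), 193–206. Theorem numbers refer to the preprint of October 22, 2001.

[HM17] M. Henze and R.-D. Malikiosis, *On the covering radius of lattice zonotopes and its relation to view-obstructions and the lonely runner conjecture*, Aequationes Math. **91** (2017), 331–352.

[HNPS08] C. Haase, B. Nill, A. Paffenholz, and F. Santos, *Lattice points in Minkowski sums*, Electron. J. Combin. **15** (2008), Note 11; arXiv:0711.4393.

[Hör94] L. Hörmander, *Notions of Convexity*, Birkhäuser, 1994.

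[Lig26] K. Ligthart, *Value functions of separable convex integer programs are periodically convex*, arXiv:2606.30330.

[LPP11] R. Lazarsfeld, G. Pareschi, and M. Popa, *Local positivity, multiplier ideals, and syzygies of abelian varieties*, Algebra Number Theory **5** (2011), 185–196.

[Oda08] T. Oda, *Problems on Minkowski sums of convex lattice polytopes*, arXiv:0812.1418.

[PWW20] J. Paat, R. Weismantel, and S. Weltge, *Distances between optimal solutions of mixed-integer programs*, Math. Program. **179** (2020), 455–468.
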